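\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\up}{\overline\psi}
\newcommand{\lo}{\underline\psi}
\newcommand{\obs}{\psi^{\mathrm{obs}}}
\newcommand{\opt}{\psi^{\mathrm{opt}}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Sharp Bounds and Distribution-Free Inference for Inverse
Reinforcement Learning and Dynamic Discrete Choice Models with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual analysis in inverse reinforcement learning (IRL) and dynamic
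discrete choice (DDC) usually assumes that the analyst sees everything the
agent knows, apart from transitory Gumbel shocks. We determine what
trajectories reveal about welfare without this assumption. The agent may have
a hidden state of any dimension and persistence that shifts her rewards,
predicts future observed states, and responds to her actions. For every
horizon, discount factor, and state space, we find the sharp identified set for
the welfare effect of taxes, subsidies, and action bans to which she
reoptimizes. Its upper endpoint is determined by one scalar process subject to
finitely many conditional moment inequalities, and equals the infimum of the
means of an explicit family of trajectory statistics. Without discounting, it
solves a Bellman equation over nested intervals; for bans, it is given by an
integral of optimal stopping values. If the hidden state affects only tastes,
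the effect computed from the log behavior policy is the sharp upper bound. We
construct a confidence interval that is valid in finite samples, with no
overlap, smoothness, or rate conditions, and converges to the identified set.
With continuous states, this limit is optimal even when nothing is hidden: for
bans and piecewise constant taxes, an interval that is valid throughout the
fully observed Markov model must cover each point of the hidden-state
identified set at its nominal level.
\end{abstract}

\section{Introduction}

A sick worker knows more about her illness than a survey records. A couple
choosing a contraceptive method knows more about its fecundity and plans than
the analyst does. Such knowledge persists over time, affects what the
decision-maker wants, and predicts what will happen next. Researchers
nevertheless use the recorded states and actions to ask how much the
decision-maker would lose if an option were taxed or withdrawn.

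Dynamic discrete choice \citep{rust1987,hotz1993} and maximum-entropy inverse
reinforcement learning \citep{ziebart2010} answer such questions with a softmax
model of optimizing behavior. \citet{vdl2025} show that the log behavior policy
can replace the unknown reward when policies are compared. On this basis they
develop efficient inference with nonparametric rewards, including for an agent
who reoptimizes over a restricted action set. Like most of the literature, they
assume that the only thing the analyst misses is a serially independent shock.
With a hidden state, the observed choice probabilities are not the agent's
policy, and the observed transition probabilities are not the effects of her
actions. Both inputs to the identification argument are then unavailable.

The usual remedy is to model the hidden state, for example by finitely many
types. This brings back the kind of specification risk that nonparametric
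rewards were meant to remove. We ask what can be learned when the hidden state,
the reward, and the transition law are all unrestricted, and we give an exact
answer.

\subsection{Our contributions}

Our starting point is that the log-policy representation remains valid at the
agent's own state. It eliminates the reward and leaves an optimization over
everything the agent might know. We solve this optimization. The key constraint
is that an agent can steer between two futures only if they follow different
actions.

\begin{enumerate}
\item We obtain the sharp identified set for counterfactual welfare
(Theorem~\ref{thm:main}). The lower endpoint is the effect on an agent who does
not respond. For the upper endpoint, the unknown information structure reduces
to a scalar process obeying $|\cA|+1$ conditional moment inequalities per
period, where $\cA$ is the action set. The dual problem is a convex risk
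minimization.

\item We solve the undiscounted problem by dynamic programming on observed
histories (Theorem~\ref{thm:plans}), and give an integral formula for action
bans (Corollary~\ref{cor:ban}).

\item We determine the consequences of ignoring the hidden state
(Theorem~\ref{thm:compare}). With hidden tastes alone, the log-policy
calculation can only understate the loss from a tax or ban. With private
information about transitions, it can overstate the loss by an arbitrarily
large amount.

\item We construct a finite-sample confidence interval that converges to the
identified set (Theorem~\ref{thm:ci}). The same set is the limit of
distribution-free inference in the fully observed Markov model
(Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:setup} defines the model. Sections~\ref{sec:ident}
and~\ref{sec:inference} treat identification and inference, and
Section~\ref{sec:appl} gives two applications. Proofs are in the appendix.

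\subsection{Related work}

\noindent\textbf{Dynamic discrete choice models.}
With observed states, additive changes to payoffs are among the counterfactuals
that are identified without the reward \citep{kss2021}. \citet{kkls2026} bound
counterfactuals that are not. \citet{norets2014} and \citet{christensen2023}
relax the distribution of the transitory shocks. Persistent unobservables have
been handled by finite mixtures and Markov latent states, under rank or
invertibility conditions \citep{kasahara2009,arcidiacono2011,hu2012,chen2026},
and by instruments \citep{berry2023}. Closest to our question,
\citet{scheid2026} express sharp bounds in mixed choice models with finitely
many outcomes as linear programs over the distribution of preferences, and
develop inference for the endpoints. \citet{hausman2016} bound consumer surplus
in static demand with general heterogeneity. To our knowledge, sharp welfare
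bounds have not been available for a forward-looking logit agent whose hidden
state, reward, and dynamics are all unrestricted.

\medskip\noindent\textbf{Unknown information and soft control.}
\citet{bergemann2022} and \citet{oliveira2025} study counterfactuals and
rationalizability with unknown information and specified payoffs. Our proofs
use several established devices: revealing future noise to the controller
\citep{rogers2007,brown2010}, treating a promised value as a state
\citep{spear1987}, and splitting a law into two-point laws, as in Skorokhod
embedding and in persuasion \citep{kolotilin2025}. Theorem~\ref{thm:compare}
uses the relative-entropy form of soft control \citep{todorov2009} and the
risk-sensitive recursion of \citet{hansen1995}, whose optimism in stochastic
environments is discussed by \citet{levine2018}.

\medskip\noindent\textbf{Confounding and distribution-free inference.}
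Off-policy bounds under confounding \citep[e.g.][]{kallus2020} concern observed
rewards and a given target policy. Here the rewards are latent and the target
policy reacts to the confounder. \citet{ji2023} use weak duality to obtain
valid inference from imperfectly learned dual variables, and we use it in the
same way; see also \citet{donoho1988} on one-sided inference. Hiding structure
in the fine detail of a continuous covariate is a known route to impossibility
results \citep{robins1997,barber2020}. We use it to show that two different
inference problems have exactly the same limit.

\section{Problem setup}\label{sec:setup}

\subsection{Observed data}

The state space $\cS$ is standard Borel and the action set $\cA$ is finite. The
data are $n$ independent copies of $O=(S_0,A_0,\dots,A_{T-1},S_T)\sim P$, with
empirical law $P_n$. Write $Pf:=\int f\,dP$, and let
$H_t:=(S_0,A_0,\dots,S_t)$, so that $H_T=O$. Fix versions
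$\pi_{P,t}(a\mid h)$ and $k_{P,t}(ds'\mid a,h)$ of the laws of $A_t$ given
$H_t$ and of $S_{t+1}$ given $(A_t,H_t)$. We do not assume that $P$ is Markov.
The following condition is used to prove that bounds are sharp. It is not
needed for their validity.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*]
\item\label{A1} (\textit{Observed positivity}) For some $\eta>0$,
$\pi_{P,t}(a\mid h)\ge\eta$ for all $t,a,h$.
\end{enumerate}

\subsection{Behavioral model with hidden states}

The agent's state is $X_t=(H_t,U_t)$, where the hidden component $U_t$ takes
values in any standard Borel space. A \emph{model} $M$ specifies these spaces,
a law for $X_0$, kernels $k_t(ds',du'\mid a,x)$, real rewards $r_t(a,x)$, and a
real terminal value $V_T(x)$. The terminal value stands for the rest of the
agent's life, which may be infinite. All functions are measurable. For a known
discount factor $\gamma\in(0,1]$, behavior satisfies
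\begin{equation}\label{eq:soft}
\begin{aligned}
V_t(x)&=\log\sum_a\exp\Big\{r_t(a,x)+\gamma\int V_{t+1}\,dk_t(\cdot\mid a,x)\Big\},\\
\pi_t(a\mid x)&=\exp\Big\{r_t(a,x)+\gamma\int V_{t+1}\,dk_t(\cdot\mid a,x)-V_t(x)\Big\},
\end{aligned}
\end{equation}
where the integrals are assumed finite. This is optimal behavior when each
action receives a fresh centered Gumbel shock of scale one in each period. A
model is \emph{compatible} with $P$ if it generates $O\sim P$. It is
\emph{regular} if its policies are bounded away from zero.

The hidden state may include random coefficients, serially correlated tastes,
private beliefs, and advance knowledge of future states. It may also contain
further payoff shocks. In particular, Gumbel shocks with unknown, heterogeneous
scales of at least one are covered, since each is a unit Gumbel variable plus
an independent term \citep{cardell1997}.

\subsection{Interventions and welfare}

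An intervention adds a known amount $\Delta_t(H_t,A_t,S_{t+1})$ to the reward
in each period $t<T$. We allow $\Delta_t=-\infty$ when $A_t$ lies outside a
nonempty set $\cA_t^\star(H_t)$, which \emph{bans} that action. Otherwise
$\Delta_t\in[-B,0]$ for a finite $B$. Bounded subsidies reduce to this case by
subtracting a constant. Taxes and welfare are measured in units of the shock
scale. Put
\[
Y:=\sum_{t=0}^{T-1}\gamma^t\Delta_t .
\]

The agent learns of the intervention at time $0$ and reoptimizes. Let
$V_t^\Delta$ solve \eqref{eq:soft} with $r_t$ replaced by
$r_t+\int\Delta_t\,dk_t$ and with $V_T^\Delta=V_T$. Our target is the change in
her expected utility,
\[
\psi(M):=E\{W_0(X_0)\}\in[-\infty,0],\qquad W_t:=V_t^\Delta-V_t .
\]
This includes the utility of the Gumbel shocks, or equivalently the entropy
bonus. The policy values of \citet{vdl2025} leave that term out, which is why a
ban can raise them.

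Subtracting the two Bellman equations gives $W_T=0$ and
\begin{equation}\label{eq:W}
W_t(x)=\log\sum_a\pi_t(a\mid x)\,e^{Q_t(a,x)},\qquad
Q_t(a,x):=\int(\Delta_t+\gamma W_{t+1})\,dk_t(\cdot\mid a,x).
\end{equation}
Thus rewards matter only through the policy. Conversely, any strictly positive
policy satisfies \eqref{eq:soft} with $r_t=\log\pi_t$ and $V_t=0$. These two
facts are the pseudo-reward principle of \citet{vdl2025}, applied at the state
$X_t$.

An analyst who ignores $U_t$ would solve \eqref{eq:W} with $\pi_{P,t}$ and
$k_{P,t}$. We denote the resulting effect by $\obs(P)$.

\section{Identification}\label{sec:ident}

\subsection{The sharp identified set}

We describe hidden information through a scalar $Z_t\in[0,1]$, to be read as a
promise that $e^{W_t}\ge Z_t$. For $z=(z_0,\dots,z_{T-1})\in[0,1]^T$ and
$z_T:=1$, define the surplus over the current promise by
\[
\xi_t:=e^{\Delta_t}z_{t+1}^{\gamma}-z_t\in[-1,1].
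\]
With $\xi^\pm$ denoting positive and negative parts, let
\[
g(a,\xi):=\Big(\xi,\ \big(\xi^+\ind\{a\ne b\}-\xi^-\ind\{a=b\}\big)_{b\in\cA}\Big)
\in\mathbb R^{1+|\cA|}.
\]
A random vector $Z\in[0,1]^T$, jointly distributed with $O\sim P$, is
\emph{feasible} if, coordinatewise and almost surely,
\begin{equation}\label{eq:feas}
E\{g(A_t,\xi_t)\mid H_t,Z_t\}\ge0,\qquad t=0,\dots,T-1 .
\end{equation}
The first coordinate requires promises to be kept on average. Coordinate $b$
requires shortfalls after action $b$ to be covered by surpluses after
\emph{other} actions.

A \emph{multiplier} is a family of bounded functions
$\lambda_t(h,z)\in[0,\infty)^{1+|\cA|}$, measurable in $h$ and continuous in
$z\in[0,1]$. Its \emph{certificate} is the trajectory statistic
\[
\phi_\lambda(O):=\sup_{z\in[0,1]^T}
\Big\{\log z_0+\sum_{t=0}^{T-1}\lambda_t(H_t,z_t)^\top g(A_t,\xi_t)\Big\}.
\]
It is measurable, convex in $\lambda$, and bounded in absolute value by
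$\sum_t\sup\|\lambda_t\|_1$. Evaluating it is a one-dimensional dynamic program
along a single trajectory.

\begin{theorem}[Sharp bounds with unrestricted hidden states]\label{thm:main}
For every law $P$,
\begin{equation}\label{eq:dual}
\up(P):=\max_{Z\ \mathrm{feasible}}E\log Z_0=\inf_\lambda P\phi_\lambda .
\end{equation}
Let $\lo(P):=PY$. Every model compatible with $P$ satisfies
\[
\lo(P)\le\psi(M)\le\up(P).
\]
Under Assumption~\ref{A1}, $\up(P)$ is finite, and every number strictly
between $\lo(P)$ and $\up(P)$ equals $\psi(M)$ for a compatible regular model
with bounded rewards.
\end{theorem}

The identified set is therefore $[\lo(P),\up(P)]$, possibly without its
endpoints. For taxes and subsidies it is a bounded interval. If a banned action
is taken with positive probability, then $\lo(P)=-\infty$. In that case the
data give the minimum loss $-\up(P)$, and no maximum exists.

For finite state spaces, the bound can be computed without enumerating the
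agent's possible types.

\begin{corollary}[Computation]\label{cor:lp}
Suppose there are no bans and $P$ is finitely supported, with $N$ histories of
positive probability. For $0<\epsilon\le B$, a linear program with
$O(NT^2B^2/\epsilon^2)$ variables has value in $[\up(P)-T\epsilon,\up(P)]$.
\end{corollary}

\subsection{Explicit solution without discounting}

When $\gamma=1$, as in episodic problems, the best certificates have a simple
form. Put $D:=e^Y\in[0,1]$ and
\[
\ell(c,D):=\log c+D/c-1,\qquad c>0,
\]
the tangent to the logarithm at $c$. A \emph{plan} consists of measurable
predictions $d_t(H_t)\in\cA$, $t<T$, and measurable nested compact intervals
\[
[\delta,1]\supseteq I_0(H_0)\supseteq I_1(H_1)\supseteq\dots\supseteq I_T(H_T),
\]
where $\delta>0$ is a constant and $I_T$ is a single point. Let $\sigma$ be the
first time at which $A_t\ne d_t(H_t)$, with $\sigma=T$ if there is none. The
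cost of the plan is
\[
\phi_{d,I}(O):=\max_{c\in I_\sigma}\ell(c,D).
\]
The interval may thus be narrowed using new observations for as long as the
agent's actions are predicted correctly. After the first error, its worst point
is charged.

\begin{theorem}[Bellman equation for the sharp bound]\label{thm:plans}
If $\gamma=1$, then $\up(P)=\inf_{(d,I)}P\phi_{d,I}$ for every $P$.
Equivalently, $\up(P)=\lim_{\delta\downarrow0}E\,G_0(S_0,[\delta,1])$, where
$G_T(H_T,I):=\min_{c\in I}\ell(c,D)$ and
\[
G_t(h,I):=\min_{I'\subseteq I,\ a\in\cA}
E\Big[\ind\{A_t=a\}\,G_{t+1}(H_{t+1},I')
+\ind\{A_t\ne a\}\max_{c\in I'}\ell(c,D)\ \Big|\ H_t=h\Big],
\]
with $I'$ ranging over nonempty compact intervals. Without bans, the limit is
attained at $\delta=e^{-TB}$.
\end{theorem}

For a restricted action set, even the interval can be eliminated.

\begin{corollary}[Action bans]\label{cor:ban}
Let $\gamma=1$ and $\Delta_t\in\{0,-\infty\}$, so that $D$ indicates that no
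banned action is taken. Then
\[
\up(P)=-P(D=0)-\int_0^1\frac{E\,F_0(S_0,c)}{c^2}\,dc,
\]
where $F_T(H_T,c):=c(1-D)$ and $F_t(h,c)$ is the largest of $0$,
$c-E(D\mid H_t=h)$, and
\[
\max_{a\in\cA}E\big[\ind\{A_t=a\}F_{t+1}(H_{t+1},c)-\ind\{A_t\ne a\}(1-c)D
\ \big|\ H_t=h\big].
\]
\end{corollary}

\subsection{Comparison with fully observed calculations}

Say that a model has \emph{hidden tastes only} if the law of $S_{t+1}$ under
$k_t(\cdot\mid a,h,u)$ does not depend on $u$. This class includes permanent
preference types and serially correlated utility shocks. Define also the
optimistic recursion
\[
z_T^{\mathrm{opt}}:=1,\qquad
z_t^{\mathrm{opt}}:=E\{e^{\Delta_t}(z_{t+1}^{\mathrm{opt}})^\gamma\mid H_t\},
\qquad \opt(P):=E\log z_0^{\mathrm{opt}},
\]
which treats transitions as if the agent chose them. Let $\xi_t^{\mathrm{opt}}$
be the corresponding surplus.

\begin{theorem}[Log-policy and optimistic values as bounds]\label{thm:compare}
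Suppose Assumption~\ref{A1} holds.
\begin{enumerate}[label=(\roman*)]
\item Among models with hidden tastes only, the identified set is an interval
with endpoints $\lo(P)$ and $\obs(P)$.
\item We have $\obs(P)\le\up(P)\le\opt(P)$. The second inequality is an
equality if, for all $t$ and $a$, almost surely,
\begin{equation}\label{eq:balance}
E\big[|\xi_t^{\mathrm{opt}}|\,\ind\{A_t=a\}\mid H_t\big]
\le\tfrac12E\big[|\xi_t^{\mathrm{opt}}|\mid H_t\big].
\end{equation}
If $\gamma<1$ and there are no bans, \eqref{eq:balance} is also necessary for
equality.
\end{enumerate}
\end{theorem}

Recall that $\obs$ conditions on the whole observed history. Part~(i) makes no
claim about a Markov approximation to a non-Markov $P$.

\begin{example}[Actions that appear to have no effect]
Let $T=1$, let $S_0$ be constant, and let $A_0\in\{0,1\}$ have mean
$\theta\in(0,1/2)$. Let $S_1\in\{0,1\}$ be a fair coin independent of $A_0$,
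and impose the penalty $\Delta_0=-BS_1$ with $B>0$. Then $\obs=\lo=-B/2$ and
$\opt=\log\{(1+e^{-B})/2\}$. The sharp bound lies strictly between them:
\[
\up=\tfrac12\log c_1+\tfrac12\log c_2,\qquad
c_1:=\theta+(1-\theta)e^{-B},\quad c_2:=1-\theta+\theta e^{-B}.
\]
It is attained by two equally likely types that both choose action $1$ with
probability $\theta$, one with $S_1=A_0$ and the other with $S_1=1-A_0$. It is
certified by the plan with $d_0=0$, $I_0=[c_1,c_2]$, and $I_1$ the point of
$I_0$ nearest to $D$. As $B\to\infty$, $\obs\to-\infty$, whereas
$\up\to\frac12\log\{\theta(1-\theta)\}$. \qed
\end{example}

\section{Distribution-free inference}\label{sec:inference}

\subsection{A consistent finite-sample interval}

Every certificate gives a valid bound, and its mean can be estimated by a
sample average. Given multipliers $\lambda^1,\lambda^2,\dots$, positive
constants $b_j\ge\|\phi_{\lambda^j}\|_\infty$, and a level $\alpha\in(0,1)$,
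define
\[
\up_n:=\inf_{j\ge1}\Big\{P_n\phi_{\lambda^j}
+b_j\sqrt{2\log(2^{j+1}/\alpha)/n}\Big\},\qquad
\lo_n:=P_nY-TB\sqrt{\log(2/\alpha)/(2n)} .
\]
If the intervention contains a ban, set $\lo_n:=-\infty$ instead.

\begin{theorem}[Validity and consistency]\label{thm:ci}
For every $n$ and every $P$,
\[
P^n\big\{\lo_n\le\lo(P)\ \text{and}\ \up(P)\le\up_n\big\}\ge1-\alpha .
\]
The multipliers can be chosen, independently of $P$, so that $\up_n\to\up(P)$
in probability for every $P$. Also $\lo_n\to\lo(P)$, provided that there is no
ban or that a banned action has positive probability.
\end{theorem}

One may instead fit a single multiplier or plan on an independent training
sample and apply Hoeffding's inequality to its certificate $\widehat\phi$. A
poor fit widens the interval but does not affect coverage. If
$\widehat\phi\to\phi_0$ in $L^2(P)$ and $P\widehat\phi-\up(P)=o_P(n^{-1/2})$,
then Chebyshev's inequality gives
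$P_n\widehat\phi-\up(P)=(P_n-P)\phi_0+o_P(n^{-1/2})$.

\subsection{Optimality in the fully observed model}

It is natural to expect shorter intervals once hidden states are ruled out.
With continuous states, this expectation fails unless further restrictions are
imposed. Let $\mu$ be a finite atomless measure on $\cS$. Let $\mathfrak M$
consist of all time-homogeneous Markov laws whose policy, initial density, and
transition density with respect to $\mu$ are bounded above and away from zero.
Each such law belongs to the statistical model of \citet{vdl2025} for some
choice of its constants.

\begin{theorem}[Limit of distribution-free inference]\label{thm:lower}
Suppose that each $\Delta_t$ depends on the states only through their cells in
a finite partition of $\cS$. Let $C_n$ be a closed interval computed from the
data such that
\[
(P')^n\{\obs(P')\in C_n\}\ge1-\alpha\qquad\text{for all }P'\in\mathfrak M.
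\]
Then $P^n(\psi\in C_n)\ge1-\alpha$ for every $P\in\mathfrak M$ and every finite
$\psi\in[\lo(P),\up(P)]$.
\end{theorem}

The partition condition holds for every restriction to action sets
$\cA_t^\star(S_t)$, because $\cA$ has finitely many subsets. The conclusion
implies that $C_n$ contains any given compact subinterval of
$[\lo(P),\up(P)]$ with probability at least $1-2\alpha$, at every sample size.
Theorems~\ref{thm:ci} and~\ref{thm:lower} therefore match. There is no conflict
with the shrinking intervals of \citet{vdl2025}, whose guarantees assume rates
of convergence for nuisance estimators. The two theorems show how much
precision such assumptions supply.

\section{Applications}\label{sec:appl}

\subsection{Behavioral responses to a small tax}

The welfare bounds also yield sharp bounds on own-price responses. Suppose
there are no bans. Let $E^\theta$ denote expectation when the agent reoptimizes
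under $\theta\Delta$, and define $s(M):=\frac{d}{d\theta}E^\theta Y|_{\theta=0}$.
For example, if $-Y$ counts discounted physician visits, then $s(M)$ is the
rate at which expected visits fall as a fee is introduced.

\begin{corollary}[Sharp bounds on the response]\label{cor:slope}
Under Assumption~\ref{A1}, the identified set for $s(M)$ is an interval with
endpoints $0$ and
$\overline s:=\lim_{\theta\downarrow0}2\theta^{-2}\{\up_\theta(P)-\theta PY\}$,
where $\up_\theta$ is the bound for $\theta\Delta$. If $\gamma=1$, then
\[
\overline s=\inf_{(d,I)}E\max_{y\in I_\sigma}(Y-y)^2\le E\operatorname{Var}(Y\mid S_0),
\]
where the plans now use subintervals of $[-TB,0]$.
\end{corollary}

\subsection{A ban on sterilization}

For a pure ban, backward induction with Jensen's inequality bounds
$z_t^{\mathrm{opt}}$ by $q_t^{\gamma^{T-1-t}}$, where $q_t$ is the probability,
given $H_t$, that no banned action is taken from time $t$ on. The inequality
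$\up\le\opt$, whose proof does not use Assumption~\ref{A1}, then gives
\[
\psi(M)\le\gamma^{T-1}\log P(\text{no banned action is taken}).
\]
This bound is generally not sharp, but it can be evaluated from published
counts. The reconstruction of the \citet{hotz1993} panel by \citet{vdl2025} has
772 sterilizations among 2,104 couples, with at most six annual decisions each.
Treating couples as independent draws, Hoeffding's inequality bounds the
probability of no sterilization by $0.660$ with 95\% confidence. Removing the
option therefore costs couples on average at least $0.24$, $0.32$, or $0.39$
shock-scale units for $\gamma=0.90$, $0.95$, or $0.99$. This holds whatever
they privately know about their fecundity or preferences. It also holds if the
ban outlasts the panel, since then $W_T\le0$ and \eqref{eq:W} is monotone.

\section{Conclusion}

Softmax behavior restricts counterfactual welfare even when the agent's
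information is unknown, and we have characterized the restriction exactly. The
same bounds describe what can be inferred without smoothness when the agent's
state is observed. Three limitations remain. The shock scale and discount
factor are taken as given. The loss from a ban is bounded from one side only.
The explicit Bellman solution requires $\gamma=1$, although the convex
characterization holds for all $\gamma\in(0,1]$. It would be useful to know how
the bounds tighten when the amount of hidden information is limited, and to
obtain sharp bounds on behavioral outcomes under large interventions.

\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical lemmas}

A \emph{system} $N$ consists of hidden state spaces, an initial law, kernels
$k_t$, and policies $\pi_t$, which may have zeros. We define $W_t$, $Q_t$, and
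$\psi(N)$ by \eqref{eq:W}, with values in $[-\infty,0]$. Compatibility and
regularity are defined as for models. Every model gives a system, and every
regular system comes from a model with the bounded reward $\log\pi_t$.

A \emph{type system} is one whose kernels are all point masses. It is
\emph{deterministic} if, in addition, $X_0$ is constant; its actions may still
be random. A type system is a mixture of deterministic systems. Mixing systems,
with the component recorded in the hidden state, mixes both their observed laws
and their values of $\psi$.

\begin{lemma}[Foresight]\label{lem:foresight}
For every system $N$ there is a type system $\widetilde N$, with state
$(X_t,\zeta)$, that uses the same policies, gives $(X_0,A_0,\dots,X_T)$ the
same law, and has $\psi(\widetilde N)\ge\psi(N)$.
\end{lemma}

\begin{proof}
Represent the transition as $X_{t+1}=\Gamma_t(A_t,X_t,\zeta_t)$, where
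$\Gamma_t$ is measurable and $\zeta=(\zeta_0,\dots,\zeta_{T-1})$ is uniform on
$[0,1]^T$ and independent of $X_0$. Add $\zeta$ to the initial state and keep
the policies. This leaves the law of the original process unchanged. The new
function $\widetilde W_t(x,\zeta)$ depends on $\zeta$ only through
$\zeta_t,\dots,\zeta_{T-1}$.

Suppose $W_{t+1}(x)\le E\widetilde W_{t+1}(x,\zeta)$ for every $x$.
Independence of the coordinates of $\zeta$ gives
$Q_t(a,x)\le E\widetilde Q_t(a,x,\zeta)$. The map
$q\mapsto\log\sum_a\pi_t(a\mid x)e^{q_a}$ is nondecreasing and convex, so
Jensen's inequality gives $W_t(x)\le E\widetilde W_t(x,\zeta)$. Infinite values
are handled by truncation from below and monotone convergence. Backward
induction completes the proof.
\end{proof}

\begin{lemma}[Necessity of the inequalities]\label{lem:necessary}
In a compatible type system, let each $Z_t\in[0,1]$ be a function of $X_t$, and
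suppose $E(\xi_t\mid X_t)\ge0$ for all $t$. Then $Z$ is feasible. In
particular, $Z_t=e^{W_t(X_t)}$ is feasible.
\end{lemma}

\begin{proof}
Given $X_t$, the surplus is a function $\xi(a)$ of the action, with
$\sum_a\pi(a)\xi(a)\ge0$. If $\xi(b)<0$, then
$\pi(b)\xi(b)^-\le\sum_{a\ne b}\pi(a)\xi(a)\le\sum_{a\ne b}\pi(a)\xi(a)^+$. If
$\xi(b)\ge0$, the inequality between the outer terms is trivial. Thus
$E\{g(A_t,\xi_t)\mid X_t\}\ge0$, which implies \eqref{eq:feas}. For
$Z_t=e^{W_t}$, recursion \eqref{eq:W} says that $E(\xi_t\mid X_t)=0$.
\end{proof}

\begin{lemma}[Sufficiency of the inequalities]\label{lem:sufficient}
For every feasible $Z$ there is a compatible system $N$ with
$\psi(N)\ge E\log Z_0$.
\end{lemma}

\begin{proof}
Fix $t$ and $(h,z)$. Let $\nu$ be the conditional law of
$y=(A_t,S_{t+1},Z_{t+1})$ given $(H_t,Z_t)=(h,z)$. Write $a(y)$ and $\xi(y)$
for the action and the surplus, and set
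\[
p_a:=\int\xi^+\ind\{a(y)=a\}\,d\nu,\qquad
n_b:=\int\xi^-\ind\{a(y)=b\}\,d\nu .
\]
Outside a null set of $(h,z)$, \eqref{eq:feas} gives $\sum_bn_b\le\sum_ap_a$
and $n_b\le\sum_{a\ne b}p_a$ for every $b$.

\emph{Matching shortfalls to surpluses.}
By the supply--demand theorem \citep{gale1957}, the demands in a bipartite
network can be met if every set of demand nodes requires no more than the total
supply of its neighbors. Join supply $p_a$ to demand $n_b$ when $a\ne b$. A set
of two or more demand nodes is adjacent to all supply nodes, so the preceding
inequalities verify the hypothesis. Hence there are $f_{ab}\ge0$ with
\[
f_{aa}=0,\qquad \sum_af_{ab}=n_b,\qquad \sum_bf_{ab}\le p_a .
\]
We take the solution of least Euclidean norm, which is a Borel function of
$(p,n)$.

\emph{Splitting $\nu$ into menus.}
On pairs with $\xi(y)>0>\xi(y')$, define the measure
\[
\frac{f_{a(y)a(y')}}{p_{a(y)}\,n_{a(y')}}\,\{\xi(y)-\xi(y')\}\,\nu(dy)\,\nu(dy'),
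\qquad 0/0:=0 .
\]
From the menu $\{y,y'\}$, select $y$ with probability
$-\xi(y')/\{\xi(y)-\xi(y')\}$, and select $y'$ otherwise. The mean surplus in
this menu is zero, and its two elements have different actions. Integrating out
the element not selected shows that the selected element has measure $\nu$ on
$\{\xi<0\}$, and measure $(\sum_bf_{ab}/p_a)\nu\le\nu$ on
$\{\xi>0,\ a(y)=a\}$. The unused part of $\nu$ is thus a nonnegative measure on
$\{\xi\ge0\}$. Assign it to one-element menus.

We now have a probability law on menus, measurable in $(h,z)$, under which the
selected element has law $\nu$ and each menu has nonnegative mean surplus. On
the exceptional null set of $(h,z)$, use one-element menus drawn from $\nu$.

\emph{Constructing the system.}
Draw $(H_0,Z_0)$ from its given law. At time $t<T$, the hidden state consists
of $Z_t$ and a menu drawn given $(H_t,Z_t)$. The policy assigns the selection
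probabilities to the actions in the menu. Because these actions are distinct,
the chosen action determines $(S_{t+1},Z_{t+1})$, after which the next menu is
drawn. Transitions after other actions are arbitrary.

By forward induction, $(H_t,Z_t)$ has its original law for every $t$, so
$O\sim P$. If $W_{t+1}\ge\log Z_{t+1}$ almost surely, then \eqref{eq:W} gives
$e^{W_t}\ge E(Z_t+\xi_t\mid X_t)\ge Z_t$ almost surely. Backward induction
yields $W_0\ge\log Z_0$.
\end{proof}

Let $M_P$ be the system with no hidden state, policies $\pi_{P,t}$, and kernels
$k_{P,t}$, so that $\psi(M_P)=\obs(P)$. Given a compatible system $N$ and
$\epsilon\in(0,1/2]$, define $N^\epsilon$ as follows. Start as in $N$. In each
period, with probability $1-\epsilon$, draw the action and next state as in
$N$. Otherwise draw them as in $M_P$, set the hidden state to a new value
$\dagger$, and follow $M_P$ from then on. The policy and kernel of $N^\epsilon$
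are the marginal and conditional laws of this joint draw.

\begin{lemma}[Regularization]\label{lem:regular}
Under Assumption~\ref{A1}, $N^\epsilon$ is regular and compatible, and
$\liminf_{\epsilon\downarrow0}\psi(N^\epsilon)\ge\psi(N)$.
\end{lemma}

\begin{proof}
Before the switch, the policy is
$\pi_t^\epsilon=(1-\epsilon)\pi_t+\epsilon\pi_{P,t}\ge\epsilon\eta$. Given a
switch at time $t$, the history $H_t$ has its law under $P$ and is continued
according to $P$. Given no switch, $O\sim P$. This proves regularity and
compatibility.

By Assumption~\ref{A1} and backward induction, the function $Q_t^P$ of $M_P$
lies in $[-C,0]$ on permitted actions, for some finite $C$. Let $x$ be a state
of $N$, and let $a$ be a permitted action with $\pi_t(a\mid x)>0$. Put
\[
\theta_a:=\frac{\epsilon\pi_{P,t}(a\mid h)}{\pi_t^\epsilon(a\mid x)},\qquad
q_a^\epsilon:=\int(\Delta_t+\gamma W_{t+1}^\epsilon)\,dk_t(\cdot\mid a,x)\le0 .
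\]
Then $\theta_a\in(0,1)$, $\theta_a\to0$ as $\epsilon\to0$, and
$Q_t^\epsilon(a,x)=(1-\theta_a)q_a^\epsilon+\theta_aQ_t^P(a,h)
\ge q_a^\epsilon-C\theta_a$. Summing over these actions gives
\[
e^{W_t^\epsilon(x)}\ge(1-\epsilon)\sum_a\pi_t(a\mid x)
\exp(q_a^\epsilon-C\theta_a).
\]
Backward induction first shows that $W_t^\epsilon\ge W_t-(T-t)(C+\log2)$.
Whenever $Q_t(a,x)$ is finite, this supplies an integrable lower bound for the
integrand in $q_a^\epsilon$. Fatou's lemma and a second induction then show
that $\liminf W_t^\epsilon\ge W_t$. If $\psi(N)$ is finite, one more
application of Fatou's lemma finishes the proof. Otherwise there is nothing to
prove.
\end{proof}

\begin{lemma}[Nearly deterministic policies]\label{lem:rigid}
For $m>0$, let $Y^m$ be defined as $Y$ with $\Delta_t$ replaced by
$\Delta_t\vee(-m)$. Every compatible system satisfies
\[
PY\le\psi(N)\le PY^m+(e^{Tm}+Tm)\sum_{t<T}E\big\{1-\max_a\pi_t(a\mid X_t)\big\}.
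\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $W_t\ge\sum_a\pi_tQ_t$, and iterating proves the
lower bound. Truncation increases $\psi$ and makes $Q_t\in[-Tm,0]$. If a most
likely action $b$ has probability $1-\delta$, then
\[
W_t\le Q_t(b)+\delta e^{Tm}\le\sum_a\pi_t(a)Q_t(a)+\delta(e^{Tm}+Tm).
\]
Take expectations and iterate.
\end{proof}

\section{Proofs for Section~\ref{sec:ident}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Duality.}
Let $\mathcal Q$ be the set of laws of $(O,Z)$ with $O\sim P$ and
$Z\in[0,1]^T$. Give it the weakest topology that makes $Q\mapsto Qf$ continuous
for all bounded $f$ that are measurable in $O$ and continuous in $Z$. In this
topology the convex set $\mathcal Q$ is compact \citep{balder1988}.

Write $\Lambda_\lambda:=\sum_t\lambda_t(H_t,Z_t)^\top g(A_t,\xi_t)$. A finite
signed measure on a Polish space is nonnegative if it gives a nonnegative
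integral to every bounded continuous nonnegative function. Hence $Q$ is
feasible exactly when $Q\Lambda_\lambda\ge0$ for all multipliers. The feasible
set is therefore compact, and it contains $Z\equiv0$. For feasible $Q$,
\[
Q\log Z_0\le Q(\log Z_0+\Lambda_\lambda)\le P\phi_\lambda .
\]

For $\delta\in(0,1)$, the function
$(Q,\lambda)\mapsto Q\{\log(Z_0\vee\delta)+\Lambda_\lambda\}$ is affine and
continuous in each argument, with the supremum norm on multipliers. Since both
domains are convex and $\mathcal Q$ is compact, the minimax theorem
\citep{sion1958} allows the supremum and infimum to be exchanged. Multipliers
form a cone, so
\[
v_\delta:=\max_{Q\ \mathrm{feasible}}Q\log(Z_0\vee\delta)
=\inf_\lambda\max_{Q\in\mathcal Q}Q\{\log(Z_0\vee\delta)+\Lambda_\lambda\}
\ge\inf_\lambda P\phi_\lambda=:v .
\]
For the inequality, let $Z$ be a near-maximizer in the definition of
$\phi_\lambda(O)$, chosen measurably from a countable dense set. The sets of
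feasible $Q$ with $Q\log(Z_0\vee\delta)\ge v$ are nonempty and compact, and
they decrease as $\delta\downarrow0$. A law in their intersection has
$Q\log Z_0\ge v$ by monotone convergence. This proves \eqref{eq:dual},
including attainment of the maximum.

\emph{Validity.}
Lemmas~\ref{lem:foresight}--\ref{lem:sufficient} show that
\begin{equation}\label{eq:systems}
\up(P)=\max\{\psi(N):N\text{ is a system compatible with }P\},
\end{equation}
and that a type system attains the maximum. Together with
Lemma~\ref{lem:rigid}, this proves both bounds.

\emph{Sharpness.}
Under Assumption~\ref{A1}, $\up(P)\ge\psi(M_P)>-\infty$. Apply
Lemma~\ref{lem:regular} and then Lemma~\ref{lem:foresight} to a maximizer in
\eqref{eq:systems}. This gives compatible regular type systems whose values
tend to $\up(P)$.

Next, let $N_0$ have as its hidden state an action drawn from
$\pi_{P,t}(\cdot\mid H_t)$ at the start of each period. Its policy plays that
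action, and its observed states follow $k_{P,t}$. This system is compatible. In
$N_0^\epsilon$, and in the type system obtained from it by
Lemma~\ref{lem:foresight}, we have
$E\{1-\max_a\pi_t(a\mid X_t)\}\le T\epsilon$. Let $\epsilon\downarrow0$ and
then $m\to\infty$ in Lemma~\ref{lem:rigid}. The values of both systems tend to
$PY$.

Regular systems have finite values. Mixing two of the systems just constructed
therefore attains any number strictly between $\lo(P)$ and $\up(P)$ with a
compatible regular type system.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Restrict $\log Z_t$ to the multiples of $\epsilon$ in $[-T(B+\epsilon),0]$.
Take as variables the probabilities of $(H_{t+1},Z_t,Z_{t+1})$ for each $t$.
Require consecutive arrays to give the same law to $(H_t,Z_t)$, require
$H_T\sim P$, and impose \eqref{eq:feas}. These constraints and the objective
$E\log Z_0$ are linear. Every solution defines a feasible Markov chain
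$(H_t,Z_t)$, so the value is at most $\up(P)$.

Conversely, take a maximizing type system and run \eqref{eq:W}, rounding down
to a multiple of $\epsilon$ at each step. The result $w_t$ lies on the grid and
satisfies $w_t\ge W_t-(T-t)\epsilon$. By Lemma~\ref{lem:necessary},
$Z_t=e^{w_t}$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
When $\gamma=1$, recursion \eqref{eq:W} is linear in $e^{W_t}$ for a
deterministic system. Such a system therefore has
\begin{equation}\label{eq:det}
\psi(N)=\log E D .
\end{equation}

\emph{Every plan gives a bound.}
In a deterministic system, let $o^*$ be the trajectory obtained by always
playing $d_t$, and let $c^*$ be the point of $I_T(o^*)$. Every trajectory of
the system agrees with $o^*$ through its own $H_\sigma$. Hence
$c^*\in I_\sigma$, and $E\phi_{d,I}\ge\ell(c^*,ED)\ge\log ED$. Averaging over
the initial state of a maximizing type system gives $P\phi_{d,I}\ge\up(P)$.

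\emph{Intervals associated with a certificate.}
By \eqref{eq:dual}, it remains to find, for each $\phi=\phi_\lambda$, a plan
with $\phi_{d,I}\le\phi$ almost surely. Equations \eqref{eq:dual},
\eqref{eq:systems}, and \eqref{eq:det} hold for every observed law. Thus
\begin{equation}\label{eq:weak}
E\phi\ge\log ED\qquad\text{in every deterministic system.}
\end{equation}
In particular, $\phi(o)\ge\log D(o)$ for every trajectory $o$. The set
$J(o):=\{c>0:\ell(c,D(o))\le\phi(o)\}$ is an interval, because $\ell$ is convex
in $\log c$. It contains $D(o)$ if $D(o)>0$, and it equals $(0,e^{\phi(o)+1}]$
otherwise. Its endpoints satisfy $L(o)\le D(o)\le R(o)$. Since
$\ell(R(o),D(o))=\phi(o)$, we also have
$R(o)\ge\delta:=e^{-\|\phi\|_\infty}$.

We claim that
\begin{equation}\label{eq:cross}
L(o)\le R(o')\quad\text{whenever $o$ and $o'$ share $h_t$ and differ in $a_t$.}
\end{equation}
Otherwise choose $c$ with $R(o')<c<L(o)$, and $\theta\in(0,1)$ with
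$\theta D(o)+(1-\theta)D(o')=c$. As $c$ belongs to neither interval,
\[
\theta\phi(o)+(1-\theta)\phi(o')<\theta\ell(c,D(o))+(1-\theta)\ell(c,D(o'))=\log c .
\]
The trajectories first differ at an action, so a deterministic system can
generate them with probabilities $\theta$ and $1-\theta$. This contradicts
\eqref{eq:weak}.

Now replace $L$ by $L\vee\delta$ and $R$ by $R\wedge1$. Then \eqref{eq:cross}
still holds, and $[L,R]$ is a nonempty subset of $J\cap[\delta,1]$.

\emph{Constructing the plan.}
Put $L_T:=L$ and $R_T:=R$. Let $L_t(h,a)$ be the essential supremum of
$L_{t+1}$, and $R_t(h,a)$ the essential infimum of $R_{t+1}$, under
$k_{P,t}(\cdot\mid a,h)$. Set $L_t(h):=\max_aL_t(h,a)$ and
$R_t(h):=\min_aR_t(h,a)$. These functions are measurable. By \eqref{eq:cross},
\begin{equation}\label{eq:cross2}
L_t(h,a)\le R_t(h,b)\qquad\text{for }a\ne b .
\end{equation}
Almost surely, $L_t(H_t)\ge L_t(H_t,A_t)\ge L_{t+1}(H_{t+1})$, and the reverse
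inequalities hold for $R$. Let $\kappa\le T$ be the first time at which
$L_t(H_t)\le R_t(H_t)$.

For $t<\kappa$, \eqref{eq:cross2} forces the maximum in $L_t(H_t)$ and the
minimum in $R_t(H_t)$ to occur at the same action. Let $d_t$ be that action,
and let $I_t:=[R_t(H_t),L_t(H_t)]$. These intervals are nested. If
$A_t\ne d_t$, then \eqref{eq:cross2} gives
\[
I_t\subseteq[L_t(H_t,A_t),R_t(H_t,A_t)]\subseteq[L(O),R(O)] .
\]
For $t\ge\kappa$, choose $d_t$ arbitrarily and let $I_t$ be the single point
$L_\kappa(H_\kappa)\vee R_{\kappa-1}(H_{\kappa-1})$, where $R_{-1}:=\delta$.
This point lies in $I_{\kappa-1}$ when $\kappa\ge1$. It also lies in
$[L_\kappa(H_\kappa),R_\kappa(H_\kappa)]\subseteq[L(O),R(O)]$. On the null set
of histories where the monotonicity above fails, freeze the interval, from the
first failure on, at the left endpoint of its predecessor.

We have defined a plan with $I_\sigma\subseteq J(O)$ almost surely. Hence
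$\phi_{d,I}\le\phi$ almost surely.

\emph{The Bellman equation.}
For fixed $\delta$, minimizing over plans is a finite-horizon control problem
with state $(H_t,I_{t-1})$ and control $(d_t,I_t)$. Its costs are bounded and
continuous in the interval, and its control sets are compact and vary
continuously. Backward induction with measurable selection shows that its value
is $EG_0(S_0,[\delta,1])$. Without bans, $D\ge e^{-TB}$. Since $\ell(c,D)$
decreases in $c$ on $(0,D]$, projecting all intervals onto $[e^{-TB},1]$ cannot
increase the cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ban}]
Fix $c\in(0,1)$ and consider the following stopping problem. At each history
one may accept, with payoff $c-D$; reject, with payoff $0$; or predict the next
action. A correct prediction continues the problem. An incorrect one ends it
with payoff $\min(0,c-D)=-(1-c)D$. At time $T$ one must accept or reject. The
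value function of this problem is $F_t(\cdot,c)$.

In a deterministic system, following a strategy's predictions leads to one
decision, with acceptance indicator $\iota$. Every trajectory then has payoff
at most $\iota(c-D)$. The expected payoff is thus at most $(c-z)^+$, where
$z=ED$. Average over a maximizing type system, and use \eqref{eq:det} and the
identity
\[
\log z=z-1-\int_0^1(c-z)^+c^{-2}\,dc,\qquad z\in[0,1].
\]
This shows that $\up(P)$ is at most the stated formula.

Conversely, a plan with $I_t=[c_t^-,c_t^+]$ defines a strategy for each $c$:
reject if $c<c_t^-$, accept if $c>c_t^+$, and otherwise predict $d_t$, or
reject if $t=T$. Because the intervals are nested, on each trajectory the
payoff equals
\[
\Pi_c=c(1-D)\ind\{c>c_\sigma^+\}-(1-c)D\,\ind\{c\ge c_\sigma^-\}
\]
for all but at most one $c$. Direct integration gives
\[
-(1-D)-\int_0^1\Pi_c\,c^{-2}\,dc
=(1-D)\,\ell(c_\sigma^+,0)+D\,\ell(c_\sigma^-,1)=\phi_{d,I}.
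\]
Since $E\Pi_c\le EF_0(S_0,c)$ for almost every $c$, the mean $P\phi_{d,I}$ is
at least the stated formula. Theorem~\ref{thm:plans} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(i) The systems $M_P$ and $N_0^\epsilon$, and their mixtures, have hidden
tastes only. It therefore suffices to prove that $\psi(M)\le\obs(P)$ in this
class. We may assume that $\Delta$ is bounded: truncation at $-m$ increases
$\psi(M)$, and the truncated $\obs$ decreases to $\obs$ as $m\to\infty$.

Let $E^\star$ refer to the reoptimized policy $\pi_t^\star=\pi_te^{Q_t-W_t}$.
Its log ratio to $\pi_t$ is bounded. Let $K_t$ be the relative entropy of the
law of $(X_0,A_0,\dots,X_t)$ under $\pi^\star$ with respect to its law under
$\pi$, so that $K_0=0$. Taking expectations in
$W_t=Q_t-\log(\pi_t^\star/\pi_t)$ and iterating gives
\[
\psi(M)=E^\star Y-\sum_{t=0}^{T-1}\gamma^t(K_{t+1}-K_t)
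=E^\star Y-\sum_{t=1}^{T-1}(\gamma^{t-1}-\gamma^t)K_t-\gamma^{T-1}K_T .
\]
By data processing, replacing each $K_t$ by the relative entropy
$\overline K_t$ between the two laws of $H_t$ can only increase this
expression. With hidden tastes only, the observed process under $\pi^\star$ has
the same initial law and kernels $k_{P,t}$, and some history-dependent policy
$\overline\pi_t$. The chain rule for $\overline K_t$ therefore gives
\[
\psi(M)\le E^\star\sum_{t<T}\gamma^t
\big[\Delta_t-\KL\{\overline\pi_t(\cdot\mid H_t)\,\|\,\pi_{P,t}(\cdot\mid H_t)\}\big].
\]
The Gibbs inequality
$W_t^P\ge\sum_a\overline\pi_tQ_t^P-\KL(\overline\pi_t\|\pi_{P,t})$, applied in
each period, bounds the right side by $\obs(P)$.

(ii) The first inequality follows from \eqref{eq:systems}. For feasible $Z$,
the first coordinate of \eqref{eq:feas} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
E(Z_t\mid H_t)\le E(e^{\Delta_t}Z_{t+1}^\gamma\mid H_t)
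\le E\big\{e^{\Delta_t}E(Z_{t+1}\mid H_{t+1})^\gamma\mid H_t\big\}.
\end{equation}
Hence $E(Z_t\mid H_t)\le z_t^{\mathrm{opt}}$ by induction, and
$E\log Z_0\le\opt(P)$.

Since $E(\xi_t^{\mathrm{opt}}\mid H_t)=0$, the conditional mean of coordinate
$a$ of $g(A_t,\xi_t^{\mathrm{opt}})$ is the right side of \eqref{eq:balance}
minus its left side. Thus \eqref{eq:balance} says exactly that
$z^{\mathrm{opt}}$ is feasible, which implies $\up=\opt$.

Finally, suppose $\gamma<1$, there are no bans, and a feasible $Z$ attains
$\opt$. Strict concavity of the logarithm forces $Z_0=z_0^{\mathrm{opt}}$. If
$Z_t=z_t^{\mathrm{opt}}$, all terms in \eqref{eq:jensen} equal
$z_t^{\mathrm{opt}}$. Since $e^{\Delta_t}>0$ and $z\mapsto z^\gamma$ is
strictly concave and increasing, this forces $Z_{t+1}=z_{t+1}^{\mathrm{opt}}$.
So $z^{\mathrm{opt}}$ is feasible.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}

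\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Each $P\phi_{\lambda^j}$ is at least $\up(P)$. For $\epsilon\ge0$, Hoeffding's
inequality and a union bound give
\begin{equation}\label{eq:hoeff}
P^n\{\up_n<\up(P)-\epsilon\}\le
\sum_{j\ge1}\alpha2^{-j-1}\exp\{-n\epsilon^2/(2b_j^2)\}.
\end{equation}
At $\epsilon=0$ the sum is $\alpha/2$. Without bans, $Y\in[-TB,0]$, so
Hoeffding's inequality also gives $P^n\{\lo_n>\lo(P)\}\le\alpha/2$. With bans
this event is empty. This proves coverage. The assertion about the limit of
$\lo_n$ follows from the law of large numbers, or from $PY=-\infty$.

For each history space, fix a countable algebra that generates its Borel sets.
Let $(\lambda^j)$ enumerate the multipliers whose components are finite sums
$\sum_i\ind_{E_i}(h)v_i(z)$, where $E_i$ belongs to the algebra and $v_i$ is
nonnegative, continuous, and piecewise linear with rational knots and values.
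For any $P$, every multiplier is a limit of these in the norm
$\sum_tE\sup_z\|\lambda_t(H_t,z)\|_1$. Because the coordinates of $g$ lie in
$[-1,1]$,
\[
|\phi_\lambda-\phi_{\lambda'}|\le
\sum_t\sup_z\|\lambda_t(H_t,z)-\lambda_t'(H_t,z)\|_1 .
\]
Hence $\inf_jP\phi_{\lambda^j}=\up(P)$. The law of large numbers, applied for
each $j$, gives $\limsup_n\up_n\le\up(P)$ almost surely. For $\epsilon>0$, the
right side of \eqref{eq:hoeff} tends to zero by dominated convergence. Thus
$\up_n\to\up(P)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $P\in\mathfrak M$, which satisfies Assumption~\ref{A1}. Suppose first that
$\psi$ is the value of a compatible regular type system. Fix $\epsilon>0$, and
let $m:=n(T+1)$ be the number of states in the sample.

\emph{Reduction to finitely many types.}
Given a finite partition of $\cS$ that refines the stated one, call the
sequence of cells and actions the coarse trajectory. We ignore $\mu$-null
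cells. Let $\widetilde P$ draw the coarse trajectory from $P$, and then draw
each state independently from $\mu$ normalized on its cell. Since $P$ has a
density, martingale convergence allows us to choose the partition so that
$\widetilde P^n$ and $P^n$ are within $\epsilon$ in total variation.

Each initial state of the type system determines a coarse law and a welfare
effect. Together these form a bounded vector of finite dimension. The mean of
such a random vector lies in the convex hull of its values on any set of
probability one. Hence a mixture of finitely many regular deterministic
systems, indexed by $j$ and having positive weights, has the coarse law of $P$
and the value $\psi$.

\emph{A finite Markov chain.}
Define labels $(j,a_0,\dots,a_{t-1})$ for $0\le t\le T$. A label determines the
cell of $S_t$ and, if $t<T$, a positive policy. Under action $a$, its successor
is obtained by appending $a$. Give labels with $t=T$ the uniform policy, and
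make them their own successors. Every cell has at least one label, because it
has positive probability under $P$.

Perturb this chain by replacing the initial label and each successor,
independently with probability $\delta$, by a uniformly drawn label. Let
$\psi_\delta$ be the welfare effect in the perturbed chain when labels are
observed and $\Delta$ is evaluated at their cells. Recursion \eqref{eq:W} is
continuous in $\delta$, and $\psi_0=\psi$. Choose $\delta>0$ with
$m\delta\le\epsilon$ and $|\psi_\delta-\psi|\le\epsilon$.

\emph{Encoding the labels in the states.}
Divide each cell that has $l$ labels into $lK$ pieces of equal $\mu$-measure.
Let $\omega$ be a uniformly random allocation of $K$ numbered pieces to each
label, independently across cells. Under $P_\omega$, run the perturbed chain,
and draw each state from $\mu$ normalized on the pieces of the current label.
The state reveals the label, and all label transitions have positive
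probability. Therefore $P_\omega\in\mathfrak M$ and
$\obs(P_\omega)=\psi_\delta$ for every $\omega$.

Consider the mixture $E_\omega P_\omega^n$, and condition on all $m$ labels in
the sample. These are independent of $\omega$. The $m$ piece numbers are
distinct with probability at least $1-m^2/(2K)$. On that event, the pieces form
a uniform sample without replacement within each cell. Independent uniform
draws of pieces within cells are also distinct with probability at least
$1-m^2/(2K)$, and then have the same law. Allowing for the perturbation and the
partition, we conclude that $E_\omega P_\omega^n$ and $P^n$ are within
$m^2/K+2\epsilon$ in total variation.

By coverage under each $P_\omega$,
\[
P^n\{\operatorname{dist}(\psi,C_n)\le\epsilon\}\ge P^n(\psi_\delta\in C_n)
\ge1-\alpha-2\epsilon-m^2/K .
\]
Let $K\to\infty$ and then $\epsilon\downarrow0$. Since $C_n$ is closed,
$P^n(\psi\in C_n)\ge1-\alpha$. By the proof of Theorem~\ref{thm:main}, the
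values $\psi$ treated so far are dense in $[\lo(P),\up(P)]$. Closedness of
$C_n$ extends the conclusion to every finite point of that interval.
\end{proof}

\section{Proof for Section~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
Let $\psi_\theta(M)$ be the welfare effect of $\theta\Delta$. The partial
derivatives of $q\mapsto\log\sum_a\pi_ae^{q_a}$ of orders one to three are
bounded uniformly in $\pi$ and $q$. By backward induction in \eqref{eq:W}, the
first three derivatives of $W_t$ in $\theta$ are bounded by a constant that
depends only on $T$, $B$, and $|\cA|$. Differentiating \eqref{eq:W} once gives
$\frac{d}{d\theta}\psi_\theta(M)=E^\theta Y$. Hence, uniformly over compatible
models,
\[
\psi_\theta(M)=\theta PY+\tfrac12\theta^2s(M)+O(\theta^3).
\]
Take the infimum and supremum over $M$, apply Theorem~\ref{thm:main}, and let
$\theta\downarrow0$. This gives the two endpoints, and mixing gives the values
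between them.

For $\gamma=1$, substitute $c=e^{\theta y}$ with $y\in[-TB,0]$ in
Theorem~\ref{thm:plans}. Uniformly in $y$ and $Y$,
$\ell(e^{\theta y},e^{\theta Y})=\theta Y+\frac12\theta^2(Y-y)^2+O(\theta^3)$,
which yields the formula for $\overline s$. The plan with
$I_t=\{E(Y\mid S_0)\}$ for all $t$ gives the final inequality.
\end{proof}

\end{document}
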